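# The diffusive time scale is optimal for online convex optimization over noisy switching connected graphs

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper determines, up to logarithmic factors in the network size, how well any algorithm can coordinate $N$ agents whose links are both noisy and switching. Each agent broadcasts one symbol per round through a noisy channel. The graph is connected in every round, has degrees at most $\Delta$, and may depend on the state of the network. With noise alone or switching alone, a bit crosses a network of bounded degree in nearly linear time. We prove that with both it takes $\tilde\Theta(\Delta N^2)$ rounds, the worst-case time scale of Laplacian averaging. The lower bound allows arbitrary coding, memory and randomization. It rests on a switching rule that keeps the network connected while each agent's observations stay statistically close to those of an agent running alone. We deduce that the minimax agent regret over $T$ rounds is $\tilde\Theta(N^2\sqrt{\Delta T})$ for convex costs and $\tilde\Theta(\Delta N^3\log T)$ for strongly convex costs. Thus logarithmic regret survives the noise, but the network factor of consensus-based methods cannot be accelerated.**

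## I. Introduction

Distributed online algorithms pay for the time that information needs to cross the network. For methods built on Laplacian feedback, this time is diffusive: it grows quadratically with the number of agents. On a fixed graph, momentum or routing removes the quadratic growth. On a switching connected graph, flooding delivers a message to everyone in $N-1$ rounds. These facts suggest that diffusion is a weakness of the design rather than a property of the problem. We show that it becomes a property of the problem once the links are noisy.

*Literature review:* Our starting point is the work of Mateos-Núñez and Cortés [1], which proves logarithmic agent regret for a proportional-integral dynamics. Their bound holds along every sequence of connected graphs with given spectral bounds, and therefore under state-dependent switching. It is proportional to the ratio of those spectral bounds, which has order $\Delta N^2$ for unit weights and degrees at most $\Delta$. They leave open the performance under noise. Related noiseless bounds appear in [2], [3], [4]. On fixed graphs, accelerated gossip gives nearly optimal regret [5], also with compressed messages [6], and averaging takes linear time [7]. The quadratic lower bound in [8] concerns a restricted class of update rules. The bounds for time-varying graphs in [9] count the rounds before information can reach an agent, which is less than $N$. Distributed optimization over noisy links is studied through particular algorithms in [10], [11], [12].

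On a fixed path, coding carries a bit across noisy links in linear time [13], [14]. Our switching model is that of Kuhn, Lynch and Oshman [15]. Noiseless computation in it with one-bit messages is studied in [16]. The closest lower bound that we know concerns noisy observations of uniformly random agents, where broadcast needs $\Omega(N)$ rounds [17], and this is tight up to a logarithm [18]. We borrow from [19], [20] the idea of joining agents by edges that teach them nothing, used there against noiseless token-forwarding algorithms. To our knowledge, no superlinear bound valid for all algorithms was known for sending one bit over connected graphs.

*Statement of contributions:* We prove that the broadcast time over noisy switching connected graphs lies between $c\Delta N^2/\log^3N$ and $C\Delta N^2\log N$. The main technical step is a concentration inequality showing that many weakly perturbed agents cannot organize themselves to pool their evidence, even when the perturbation reacts to their behavior. We then characterize the minimax agent regret up to powers of $\log N$, with the exact order in $T$. Finally, we show that state dependence is essential: a sequence of bounded-degree graphs fixed in advance admits broadcast in $\mathcal O(N^{3/2}\log N)$ rounds.

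*Organization:* Section II collects standard tools and Section III describes the model. Section IV presents the algorithm and the main results, which are proved in Section V. Section VI lists open questions. The appendix contains two remaining proofs.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, use natural logarithms, and set $\operatorname{sign}(0)=1$. A tilde, as in $\tilde\Theta$, hides powers of $\log N$ only. We use Pinsker's inequality, the chain rule for relative entropy, the bound $\mathrm{KL}\le\chi^2$, and the maximal Azuma–Hoeffding inequality.

*Convex functions:* Let $\mathcal X\subset\mathbb R^d$ be the closed ball of radius $D$ about the origin, with projection $\operatorname{proj}_{\mathcal X}$. Let $\psi_1,\psi_2,\dots$ be differentiable and $\lambda$-strongly convex, $\lambda\ge0$, with $\|\nabla\psi_m\|\le G_m$ on $\mathcal X$. For $\lambda_0>0$, let $w_m$ minimize $\frac{\lambda_0}2\|w\|^2+\sum_{l<m}\psi_l(w)$ over $\mathcal X$. The follow-the-regularized-leader inequality [21] states that, for all $u\in\mathcal X$,

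$$\sum_m\big(\psi_m(w_m)-\psi_m(u)\big)\le\frac{\lambda_0D^2}{2}+\sum_m\frac{G_m^2}{\lambda_0+\lambda m}.\tag{1}$$

*Channels:* A channel has a finite input alphabet of size $q$ and output densities $W(y|a)$. We assume that, for some finite $\Lambda$,

$$W(y|a)\le\Lambda\,W(y|b)\quad\text{for all }y,a,b.\tag{2}$$

An example is a bit flipped with any fixed probability in $(0,\frac12)$. We also assume that two symbols, called 0 and 1, have different output laws. Then some function $\varphi$ of the output has mean 0 under input 0 and mean 1 under input 1, with $B:=\sup|\varphi|<\infty$.

*Tree codes:* By [22], strings of any given length over an alphabet of size $M\ge2$ admit a causal encoding, with one output symbol per input symbol and an output alphabet of size $M^{\mathcal O(1)}$, that has the following property. If two prefixes of equal length first differ at the $\ell$th position from the end, then their encodings differ in at least $\ell/2$ positions.

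## III. Problem statement

The agents know $N$, $\Delta$, the channel, the time, the parameters below, and their own labels in $\{1,\dots,N\}$. Round $t$ has three steps.

1. Each agent $i$ uses its history and fresh private coins to choose a decision $x_t^i\in\mathcal X$ and a symbol $z_t^i$.
2. The environment, knowing everything that has happened, chooses a connected undirected graph $\mathcal G_t$ with degrees at most $\Delta$, and costs $f_t^1,\dots,f_t^N$.
3. Agent $i$ learns $f_t^i$. For each neighbor $j$ it receives an independent channel output with input $z_t^j$. These outputs are listed in uniformly random order.

An agent therefore learns its degree, but the identities of its neighbors are not revealed for free. Memory and computation are unrestricted. For a deterministic algorithm, step 2 is ordinary state-dependent switching.

The costs are $p$-strongly convex on $\mathcal X$ with subgradients bounded by $H$, where $0\le p\le H/(4D)$. The case $p=0$ is the convex one. The *minimax agent regret* is

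$$\mathcal R^\star:=\inf_{\text{algorithm}}\ \sup_{\text{environment}}\ \max_j\ \mathbb E\Big[\sum_{t=1}^T\sum_{i=1}^Nf_t^i(x_t^j)-\min_{u\in\mathcal X}\sum_{t=1}^T\sum_{i=1}^Nf_t^i(u)\Big].$$

In the broadcast problem there are no costs, and agent 1 holds a bit. The *broadcast time* $\tau^\star$ is the least number of rounds in which some algorithm lets each agent output that bit with probability at least $2/3$, for both values of the bit and every environment.

## IV. Integrate-and-fire dynamics for online distributed optimization

Our algorithm communicates through one primitive, which computes the OR of bits $z_1^1,\dots,z_1^N$. Starting from $v_1^i=0$, agent $i$ runs

$$v_{t+1}^i=v_t^i+\sum_{y\text{ received in round }t}\varphi(y),\qquad z_{t+1}^i=\max\big\{z_t^i,\ \mathbf 1[v_{t+1}^i\ge h]\big\}\tag{3}$$

for $2Nh$ rounds, where $h:=\lceil4B^2\Delta N\log(2N/\delta)\rceil$. We take $\delta=N^{-20}$. Repeated calls broadcast a word, or find the largest of several words one bit at a time.

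Time is split into blocks of length $L$. Throughout block $m$, agent $i$ plays one point $\hat x_m^i$ and accumulates

$$a_m^i:=\sum_{t\in\text{block }m}\big(\xi_t^i-\tfrac p2\hat x_m^i\big),\qquad\xi_t^i\in\partial f_t^i(\hat x_m^i).$$

Afterwards it draws $Y_m^i$. With probability $1-1/N$ this vector is zero. Otherwise it is a random vector in $\{-1,1\}^d$ with mean $a_m^i/(2HL)$. The agents track $S_m:=\sum_{l<m}\sum_iY_l^i$ in two ways.

- *Fast reports.* During block $m+1$, they list up to $\lceil8\log N\rceil$ pairs $(i,Y_m^i)$ with $Y_m^i\ne0$, by repeatedly finding the largest unlisted pair.
- *Slow reports.* A frame consists of $N$ blocks. Agent $i$ applies a tree code to the sequence of its frame totals of $Y^i$, which lie in $\{-N,\dots,N\}^d$. It broadcasts the $s$th code symbol during the $i$th block of frame $s+1$. After each frame, every agent decodes each stream afresh by minimum Hamming distance.

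Each block needs $\mathcal O(\log^2N)$ calls of (3), so we can take $L=L_+:=\mathcal O(\Delta N^2\log^3N)$. At the start of block $m$, agent $i$ forms $\hat S_m^i$ by adding its decoded frame totals and the fast reports received for later blocks. It plays

$$\hat x_m^i:=\operatorname{proj}_{\mathcal X}\Big(-\frac{2HLN\,\hat S_m^i}{\lambda_0+\lambda(m-1)}\Big),\qquad\lambda:=\frac{NLp}{2},\tag{4}$$

where $\lambda_0=\lambda$ if $p>0$, and $\lambda_0=HN\sqrt{LT}/D$ if $p=0$.

Our main results say that no algorithm does substantially better.

**Theorem IV.1. (Broadcast takes diffusive time):** There are absolute constants $c_0,C_0>0$ such that, if $4\le\Delta<N$ and $N\ge C_0\Lambda q^2\log^2N$, then

$$\frac{c_0\,\Delta N^2}{\Lambda q^5\log^3N}\ \le\ \tau^\star\ \le\ C_0B^2\,\Delta N^2\log N.$$

**Theorem IV.2. (Minimax agent regret):** There are $c,C,N_0>0$, depending only on the channel and on $d,D,H,p$, such that the following holds for $N\ge N_0$, $4\le\Delta<N$ and $T\ge N^4$. If $p=0$, then

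$$\frac{c\,N^2\sqrt{\Delta T}}{\log^{3/2}N}\le\mathcal R^\star\le C\,N^2\sqrt{\Delta T}\,\log^{3/2}N.$$

If $p>0$, then

$$\frac{c\,\Delta N^3\log T}{\log^3N}\le\mathcal R^\star\le C\,\Delta N^3\log^3N\,\log T.$$

The algorithm (3)–(4) attains the upper bounds.

Both impairments are needed. Without noise, flooding computes an OR in $N-1$ rounds. On a fixed noisy graph, repeating each flooding step does so in $\mathcal O(\Delta N\log N)$ rounds. For bounded degree and $p>0$, either replacement of (3) gives regret $\tilde{\mathcal O}(N^2\log T)$, while noise and switching together force $\tilde\Omega(N^3\log T)$. For comparison, the bound of [1, Prop. V.5], which assumes exact real-valued messages, has order $\Delta N^{7/2}\log T$ on this class of graphs.

Theorem IV.1 also locates the message length at which fast flooding returns. For $b$ bits per round over a fixed binary symmetric channel, $q$ and $\Lambda$ are $2^{\mathcal O(b)}$. Hence $\tau^\star\ge\Delta N^{2-o(1)}$ whenever $b=o(\log N)$. If $b$ is a large multiple of $\log N$, repetition within each round gives $\tau^\star\le N-1$.

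The last result shows the role of state dependence. Its proof is in the appendix.

**Proposition IV.3. (Graph sequences fixed in advance):** If the graph sequence is unknown but fixed before the execution, then broadcast is possible in $CN^{3/2}\log N$ rounds, where $C$ depends only on $\Delta$ and the channel.

## V. Regret analysis

The proof has three parts.

- In Section V-A, we construct a switching rule that statistically isolates any chosen majority of the agents from the others.
- In Section V-B, we use this rule repeatedly to force regret.
- In Section V-C, we analyze the algorithm (3)–(4).

### A. Isolation inside a connected network

Fix a proper subset of at least $N/2$ agents, called *listeners*, and call the others *outsiders*. Set

$$r:=4\log N,\qquad K:=24\log N,\qquad g:=\Big\lfloor\frac{N}{160q^2K}\Big\rfloor,\qquad L_-:=\Big\lfloor\frac{kg^2}{1000\,r\Lambda}\Big\rfloor,$$

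where $k$ is the largest even integer not exceeding $\min\{\Delta,N/(32q)\}$. For $C_0$ large, the hypotheses of Theorem IV.1 give $N\ge100$, $k\ge4$, $g\ge20r\Lambda$, and

$$\frac{c_0\Delta N^2}{\Lambda q^5\log^3N}\le L_-\le N^3.$$

**Proposition V.1. (Isolation):** Suppose that each listener starts from a given state, and that its costs, if any, are fixed for the next $L_-$ rounds. There are a switching rule and laws $P^i$, determined only by the listeners' programs, states and costs, with the following property. However the outsiders choose their symbols, the law of listener $i$'s history over these rounds is within total variation distance $1/100$ of $P^i$.

We first define the laws and the rule, and then show that the rule can almost always be carried out.

*The solo processes.* We define by induction on $t$ a process for each listener in which no other agent takes part. Its law is $P^i$. Given these processes through round $t-1$, let

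$$\mu_t(a):=\sum_{\text{listeners }i}P^i(z_t^i=a),$$

and let $a_t$ maximize $\mu_t$, so that $\mu_t(a_t)\ge N/(2q)$. These quantities are deterministic. A symbol $a\ne a_t$ is *frequent* if $\mu_t(a)>K$.

A listener that sends $a\ne a_t$ is *marked*, using an independent coin, with probability $K/\mu_t(a)$ if $a$ is frequent and with probability one otherwise. The *nominal neighborhood* of a listener is the following multiset of symbols.

- If it sends $a_t$, it has $k$ copies of $a_t$.
- If it sends $a\ne a_t$, it has two copies of $a$ when $a$ is frequent, and in addition two copies of $a_t$ when it is marked.

In the solo process, the listener receives channel outputs for its nominal neighborhood. Its *record* consists of its coins, marks and received lists.

*The switching rule.* In the real network, the environment marks listeners with the same deterministic probabilities. Round $t$ is *regular* if

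- (i) at least $N/(16q)$ listeners send $a_t$;
- (ii) every frequent symbol has at least three marked senders;
- (iii) at most $4qK$ listeners are marked.

In a regular round, the *connectors* are the marked listeners and one outsider. There are at most $5qK$ of them. Assign to each connector two groups of $g$ listeners that send $a_t$, with all groups disjoint. This is possible because $10qKg\le N/(16q)$. Pick one member of each group, uniformly and independently. Then build $\mathcal G_t$ as follows.

1. Place the listeners that send $a_t$ on a circle, with the two picks of each connector next to each other. Join each of these listeners to the $k/2$ nearest on either side.
2. Replace the edge between the two picks of each connector by a path of length two through that connector.
3. Join the listeners that send each frequent symbol in a cycle. Join the outsiders in a path.

This graph is connected and has degrees at most $\max\{k,4\}\le\Delta$. Every listener that is not picked has exactly its nominal neighborhood. A picked listener has one copy of $a_t$ replaced by its connector's symbol $b$. Since lists are randomly ordered, the density of its list relative to the nominal one is $1+Z$, where

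$$Z:=\frac1k\sum_{l=1}^k\frac{W(y_l|b)}{W(y_l|a_t)}-1.$$

Writing $\mathbb E_0$ for expectation over a nominal list, (2) gives

$$\mathbb E_0Z=0,\qquad|Z|\le\Lambda,\qquad\mathbb E_0Z^2\le\Lambda/k.\tag{5}$$

In an irregular round the environment uses any path. For the analysis, we define a *modified process*, which agrees with the real one until the first irregular round and gives all listeners their nominal neighborhoods from then on.

The listeners are not independent in this process, and their joint law can be far from the product of the $P^i$. Nevertheless, their counts concentrate.

**Lemma V.2. (Concentration under weak coupling):** Fix $t\le L_-$. For each listener $i$, let $E_i$ be an event determined by its record up to the marking in round $t$. Let $X$ be the number of these events that occur in the modified process, and let $\mu:=\sum_iP^i(E_i)$. Then

$$\mathbb E\,2^X\le e^{1+2\mu},\qquad\mathbb E\,2^{-X}\le e^{1-\mu/4}.$$

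*Proof.* Split each round into a sending step, which includes the marking, and a receiving step. At any stage, let $\pi_i$ be the probability of $E_i$ when the solo process is continued from the current record of $i$. Let $\nu$ be the number of receiving steps that remain before the marking in round $t$. Put $\kappa:=4r\Lambda/(kg^2)$, so that $\kappa\nu\le1/10$, and define

$$F_i^+:=1+e^{\kappa\nu}\pi_i^{1-1/r}\in[1,3],\qquad F_i^-:=1-\tfrac12e^{-\kappa\nu}\pi_i^{1+1/r}\in[\tfrac12,1].$$

We claim that $\prod_iF_i^+$ and $\prod_iF_i^-$ are supermartingales. Below, $F_i$ stands for either choice and a prime denotes the value after one step.

In a sending step, the listeners move independently and as in their solo processes. Thus $\pi_i'$ has conditional mean $\pi_i$, and Jensen's inequality proves the claim for this step.

For a receiving step, first consider one member of a group and any $\rho\in[0,2/g]$. We have $|\rho Z|\le1/(10r)$. On this range, Taylor's theorem gives $(1+x)^{\pm r}\le1\pm rx+r^2x^2$. By (5),

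$$\big(\mathbb E_0(1+\rho Z)^{\pm r}\big)^{1/r}\le e^\kappa.$$

Since $\mathbb E_0\pi_i'=\pi_i$, Hölder's inequality yields

$$\mathbb E_0\big[(1+\rho Z)\,\pi_i'^{\,1-1/r}\big]\le e^{\kappa}\pi_i^{1-1/r},$$

$$\pi_i^{1+1/r}\le\mathbb E_0\big[(1+\rho Z)\,\pi_i'^{\,1+1/r}\big]\,\big(\mathbb E_0(1+\rho Z)^{-r}\big)^{1/r}.$$

As $\nu$ decreases by one, it follows that

$$\mathbb E_0\big[(1+\rho Z)F_i'\big]\le F_i\qquad\text{for all }\rho\in[0,2/g].\tag{6}$$

Now consider a whole group, conditioned on everything that precedes the picks. Let $\alpha_i:=\mathbb E_0F_i'$ and $\beta_i:=\mathbb E_0[ZF_i']/\alpha_i$. The range of $F_i'$ gives $1+\beta_i\le3$. Exactly one uniformly chosen member is picked, so

$$\mathbb E\prod_iF_i'=\Big(\prod_i\alpha_i\Big)\Big(1+\frac1g\sum_i\beta_i\Big)\le\prod_i\alpha_ie^{\beta_i/g},$$

with $i$ ranging over the group. Because $0<(e^x-1)/x\le2$ for $x\le1$, we can write $e^{\beta_i/g}=1+\rho_i\beta_i$ with $\rho_i\in[0,2/g]$. The $i$th factor is then $\mathbb E_0[(1+\rho_iZ)F_i']$, which is at most $F_i$ by (6).

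A listener outside the groups receives a nominal list, so $\mathbb E_0F_i'\le F_i$ by Jensen's inequality. These listeners and the different groups are conditionally independent. This proves the claim.

The final values of the two products are $2^X$ and $2^{-X}$. Initially $\pi_i=P^i(E_i)$. Treating the cases $\pi_i\ge N^{-2}$ and $\pi_i<N^{-2}$ separately, and using $N^{2/r}e^{1/10}=e^{3/5}<2$, we get

$$F_i^+\le1+2(\pi_i+N^{-2}),\qquad F_i^-\le1-\tfrac14(\pi_i-N^{-2}).$$

Multiplying over $i$ completes the proof. □

*Proof of Proposition V.1.* Apply Lemma V.2 and Markov's inequality to the three conditions for regularity.

- For (i), $\mu\ge N/(2q)$. It fails with probability at most $2^{N/(16q)}e^{1-N/(8q)}\le e^{1-K}$.
- For (ii) and a given frequent symbol, $\mu=K$. It fails with probability at most $4e^{1-K/4}\le11N^{-6}$.
- For (iii), $\mu\le qK$. It fails with probability at most $2^{-4qK}e^{1+2qK}\le e^{1-K}$.

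A union bound over $q\le N$ symbols and $L_-\le N^3$ rounds shows that the real and modified processes differ with probability at most $17N^{-2}$.

In the modified process, condition on the record of listener $i$ alone. Its sending steps have the solo law. The density of its next list relative to the nominal one is a mixture of the constant 1 and functions of the form $1+Z/g$. By (5) and convexity, the $\chi^2$ divergence of this step is at most $\Lambda/(kg^2)$. The chain rule bounds the relative entropy of the record with respect to $P^i$ by

$$\frac{L_-\Lambda}{kg^2}\le\frac1{1000\,r}\le\frac1{8000}.$$

By Pinsker's inequality, the distance for the real process is at most $1/126+17N^{-2}\le1/100$. □

Taking agent 1 as the only outsider proves the lower bound in Theorem IV.1. Indeed, for up to $L_-$ rounds, the laws of a listener's output under the two values of the bit are within distance $1/50$.

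### B. Lower bound on agent regret

Isolation leaves a listener a small statistical advantage. Against costs that are constant within blocks, it could use this advantage to earn a gain linear in $T$. We prevent that by letting the costs react to its decisions, through the following scalar lemma. Its proof is in the appendix.

**Lemma V.3. (Cost of an unknown sign):** For $x\in\mathbb R^L$ and $\epsilon=\pm1$, set $b_1=0$, $\sigma_t=\operatorname{sign}(x_t-b_t+\epsilon L)$ and $b_{t+1}=b_t-\sigma_t$. Define

$$J^\epsilon(x):=\min\Big\{2L^2,\ \sum_{t=1}^L\big(\sigma_t(x_t-b_t)+\tfrac12\big)\Big\}.$$

Then $J^\epsilon(x)\ge-L^2$ and $J^+(x)+J^-(x)\ge L^2$.

*Proof of the lower bounds in Theorem IV.2.* Let $L=L_-$ and take $\lfloor N/2\rfloor$ outsiders. Put $\Gamma:=\frac H2\lfloor N/2\rfloor$. Fix a listener, and write $x_t$ for the first coordinate of its decision. We identify real numbers with points on the first axis.

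Choose a multiple $n$ of $L$ and $\theta>0$ such that

$$\theta\ge3Np,\qquad10\,\Gamma\sqrt{L/n}\le\theta D.\tag{7}$$

Set $\Pi:=\Gamma^2L/\theta$. Epoch $e=1,\dots,E$ has $n_e:=4^{e-1}n$ rounds, weight $\theta_e:=\theta n_e$, and center $c_e$, with $c_1=0$.

*Costs.* In epoch $e$, every agent has the cost $\frac p2\|x-c_e\|^2$. Each outsider has the additional term $\frac H2\sigma_t(x^{(1)}-c_e)$, where $x^{(1)}$ is the first coordinate of $x$ and $\sigma_t\in\{-1,0,1\}$. Let $V_t$ be the sum of $\Gamma\sigma_s$ over the earlier rounds of the epoch, and let $b_t:=c_e-V_t/\theta_e$.

Divide the epoch into blocks of length $L$. A block is *active* if $V_t^2/(2\theta_e)<\Pi$ at its start. In an inactive block, $\sigma_t=0$. In an active block, the environment draws a fair sign $\epsilon$, applies the rule of Proposition V.1 to the current states, and sets

$$\sigma_t=\operatorname{sign}\big(x_t-b_t+\epsilon L\Gamma/\theta_e\big).$$

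Let $\bar V_e$ be the total of $\Gamma\sigma_t$ over the epoch, and define

$$Q_e:=\frac{\bar V_e^2}{2\theta_e},\qquad c_{e+1}:=c_e-\frac{2\bar V_e}{\theta_e}.$$

After the last epoch, all costs equal $\frac p2\|x-c_{E+1}\|^2$.

The stopping rule gives $Q_e\le2\Pi+\Gamma^2L^2/\theta_e\le3\Pi$. Hence $\sum_e|c_{e+1}-c_e|\le4\sqrt{6\Pi/(\theta n)}\le D$ by (7). All centers lie in $\mathcal X$, so the costs are admissible.

*Regret decomposition.* Define

$$J_e:=\Gamma\sum_{t\in\text{epoch }e}\Big(\sigma_t(x_t-b_t)+\frac{\Gamma\sigma_t^2}{2\theta_e}\Big).$$

Expanding $\bar V_e^2$ shows that $\Gamma\sum_t\sigma_t(x_t-c_e)=J_e-Q_e$. The quadratic costs are nonnegative, so the network cost of the listener's decisions is at least $\sum_e(J_e-Q_e)$.

By induction, the network cost of a point $u$ on the first axis, summed through epoch $e$, is at most

$$\frac{\theta_e}4(u-c_{e+1})^2-2\sum_{l\le e}Q_l.$$

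The induction step uses $\theta_{e-1}/4+Npn_e/2\le\theta_e/4$, with $\theta_0:=0$, and the identity

$$\tfrac{\theta_e}4(u-c_e)^2+\bar V_e(u-c_e)=\tfrac{\theta_e}4(u-c_{e+1})^2-2Q_e.$$

Taking $u=c_{E+1}$, the regret is at least $\sum_e(J_e+Q_e)$.

*Expected regret.* Condition on the start of an active block. Measure $x_t$ from the initial value of $b_t$, in units of $\Gamma/\theta_e$. The block contributes at least $(\Gamma^2/\theta_e)J^\epsilon(x)$ to $J_e$. By Proposition V.1, for either sign the law of $x$ is within $1/100$ of one common law. Since $J^\epsilon\in[-L^2,2L^2]$, Lemma V.3 bounds the expected contribution below by

$$\frac{\Gamma^2L^2}{\theta_e}\Big(\frac12-\frac3{100}\Big)\ge\frac38\,\Pi\,\frac{L}{n_e}.$$

Either all $n_e/L$ blocks are active or $Q_e\ge\Pi$. Therefore $\mathbb E[J_e+Q_e]\ge3\Pi/8$, and $\mathcal R^\star\ge3E\Pi/8$.

If $p=0$, take $E=1$, $n=L\lfloor T/L\rfloor$ and $\theta=10\Gamma\sqrt{L/n}/D$. This gives $\mathcal R^\star\ge cN\sqrt{LT}$.

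If $p>0$, take $\theta=3Np$ and $n=L\lceil(10\Gamma/(\theta D))^2\rceil\le CL$. Since $L\le N^3$ and $T\ge N^4$, at least $c\log T$ epochs fit in the horizon. This gives $\mathcal R^\star\ge cNL\log T$. Substituting the bound on $L_-$ finishes the proof. □

### C. Upper bounds

**Lemma V.4. (Reliability of the OR primitive):** For any environment and any preceding history, all agents end (3) with the correct OR with probability at least $1-\delta$.

*Proof.* The counter $v_t^i$ equals the number of ones sent to $i$ so far plus a martingale. Each increment of this martingale is a sum of at most $\Delta$ conditionally independent centered terms, each with range at most $2B$. The probability that any of these $N$ martingales reaches $h$ in absolute value within $2Nh$ rounds is at most $2N\exp(-h/(4B^2\Delta N))\le\delta$.

Suppose that none does. If all inputs are zero, then no agent ever fires. Otherwise, until all agents send 1, connectivity provides in each round an agent that sends 0 and has a neighbor sending 1. An agent that has been in this position $2h$ times has a counter above $h$. Hence all agents have switched to 1 after $2Nh$ rounds. □

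This proves the upper bound in Theorem IV.1.

**Lemma V.5. (Tracking error):** For all $m$, $\mathbb E\max_i\|\hat S_m^i-S_m\|\le C\sqrt d$.

*Proof.* The unreported term $\sum_iY_{m-1}^i$ has expected norm at most $\sqrt d$.

A block has more than $\lceil8\log N\rceil$ nonzero vectors with probability at most $1/\lceil8\log N\rceil!\le N^{-4}$. By Lemma V.4, its fast report is therefore wrong at some agent with probability at most $2N^{-4}$. Such an error has norm at most $2N\sqrt d$, and at most $2N$ fast reports are in use.

For the slow reports, fix a sender and a receiver. Given the past, each code symbol is wrong with probability at most $N^{-16}$. If the first decoding error is at the $\ell$th position from the end, then at least $\ell/4$ of the last $\ell$ symbols are wrong. This has probability at most $(2N^{-4})^\ell$ and causes an error of norm at most $2N\ell\sqrt d$. Summing over $\ell$ and the $N^2$ pairs proves the claim. □

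*Proof of the upper bounds in Theorem IV.2.* Let $L=L_+$. An incomplete last block adds at most $2NHDL$ to the regret, so we consider complete blocks only. Define $y_m$ by (4) with $S_m$ in place of $\hat S_m^i$, and put

$$\varepsilon_m:=\max_i\|\hat x_m^i-y_m\|,\quad A_m:=\sum_ia_m^i,\quad\hat A_m:=2HLN\sum_iY_m^i,\quad\zeta_m:=A_m-\hat A_m.$$

The vectors $Y_m^i$ are drawn after block $m$. Thus $\zeta_m$ has conditional mean zero, and both $\hat A_m$ and $\zeta_m$ have second moments at most $Cd(HLN)^2$.

Apply strong convexity of $f_t^i$ at $\hat x_m^i$, and then replace each decision by $y_m$. The regret of any agent against $u\in\mathcal X$ in block $m$ is at most

$$(A_m+\lambda y_m)^\top(y_m-u)-\lambda\|y_m-u\|^2+4NLH\varepsilon_m.$$

This equals $\psi_m(y_m)-\psi_m(u)-\omega_m(u)+4NLH\varepsilon_m$, where

$$\psi_m(u):=\hat A_m^\top u+\tfrac\lambda2\|u\|^2,\qquad\omega_m(u):=\zeta_m^\top(u-y_m)+\tfrac\lambda2\|u-y_m\|^2.$$

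The points $y_m$ are the regularized leaders for the $\psi_m$, so (1) applies to them.

To handle a comparator chosen in hindsight, we use the auxiliary-sequence device of [23]. Let $w_m$ be the regularized leaders for the $\omega_m$. By (1), $-\sum_m\omega_m(u)$ is at most $-\sum_m\omega_m(w_m)$ plus the right side of (1), for every $u$. Both $w_m$ and $y_m$ are determined before $\zeta_m$ is drawn, so $\mathbb E\,\omega_m(w_m)\ge0$.

Combining these two bounds with Lemma V.5 and the nonexpansiveness of the projection, the expected regret over the complete blocks is at most

$$\lambda_0D^2+Cd\,(HLN)^2\sum_{m\le T/L}\frac1{\lambda_0+\lambda(m-1)}.$$

Our choice of $\lambda_0$ makes this $\mathcal O(N\sqrt{LT})$ for $p=0$ and $\mathcal O(NL\log T)$ for $p>0$. Substituting $L=\mathcal O(\Delta N^2\log^3N)$ finishes the proof. □

## VI. Conclusions

Over noisy links and state-dependent connected graphs, moving one bit takes as long, up to logarithms, as noiseless Laplacian averaging takes in the worst case. This time determines the dependence of the minimax agent regret on the network, while the classical orders $\sqrt T$ and $\log T$ are preserved. The lower bound uses a finite input alphabet, links that do not identify the sender, and switching that may depend on the transmitted symbols. We do not know the optimal exponents for continuous inputs or for identified neighbors. For bounded-degree graph sequences fixed in advance, the exponent of the broadcast time lies between 1 and $3/2$, and its value remains open.

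## References

[1] D. Mateos-Núñez and J. Cortés, "Distributed online second-order dynamics for convex optimization over switching connected graphs," in *Mathematical Theory of Networks and Systems*, 2014.

[2] D. Mateos-Núñez and J. Cortés, "Distributed online convex optimization over jointly connected digraphs," *IEEE Transactions on Network Science and Engineering*, vol. 1, 2014.

[3] F. Yan, S. Sundaram, S. V. N. Vishwanathan, and Y. Qi, "Distributed autonomous online learning: regrets and intrinsic privacy-preserving properties," *IEEE Transactions on Knowledge and Data Engineering*, vol. 25, 2013.

[4] S. Hosseini, A. Chapman, and M. Mesbahi, "Online distributed optimization on dynamic networks," arXiv:1412.7215.

[5] Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang, "Optimal and efficient algorithms for decentralized online convex optimization," arXiv:2402.09173.

[6] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, "Optimal regret for communication-efficient decentralized online learning," arXiv:2610.38334.

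[7] A. Olshevsky, "Linear time average consensus and distributed optimization on fixed graphs," *SIAM Journal on Control and Optimization*, vol. 55, 2017.

[8] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms on the line graph," *IEEE Transactions on Automatic Control*, vol. 56, 2011.

[9] D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richtárik, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," in *Advances in Neural Information Processing Systems*, 2021.

[10] K. Srivastava and A. Nedić, "Distributed asynchronous constrained stochastic optimization," *IEEE Journal of Selected Topics in Signal Processing*, vol. 5, 2011.

[11] H. Reisizadeh, B. Touri, and S. Mohajer, "Distributed optimization over time-varying graphs with imperfect sharing of information," arXiv:2106.08469.

[12] R. Saha, S. Rini, M. Rao, and A. Goldsmith, "Decentralized optimization over noisy, rate-constrained networks: achieving consensus by communicating differences," arXiv:2010.11292.

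[13] S. Rajagopalan and L. J. Schulman, "A coding theorem for distributed computation," in *ACM Symposium on Theory of Computing*, 1994.

[14] Y. H. Ling and J. Scarlett, "Simple coding techniques for many-hop relaying," *IEEE Transactions on Information Theory*, vol. 68, 2022.

[15] F. Kuhn, N. Lynch, and R. Oshman, "Distributed computation in dynamic networks," in *ACM Symposium on Theory of Computing*, 2010.

[16] T. Blanc, G. A. Di Luna, and G. Viglietta, "Computing in anonymous dynamic networks with one-bit communications," arXiv:2607.08358.

[17] L. Boczkowski, E. Natale, O. Feinerman, and A. Korman, "Limits on reliable information flows through stochastic populations," *PLoS Computational Biology*, vol. 14, 2018.

[18] N. D'Archivio, A. Korman, E. Natale, and R. Vacus, "Fast and robust information spreading in the noisy PULL model," preprint, 2024.

[19] C. Dutta, G. Pandurangan, R. Rajaraman, Z. Sun, and E. Viola, "Global information sharing under network dynamics," arXiv:1409.7771.

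[20] B. Haeupler and F. Kuhn, "Lower bounds on information dissemination in dynamic networks," arXiv:1208.6051.

[21] S. Shalev-Shwartz, "Online learning and online convex optimization," *Foundations and Trends in Machine Learning*, vol. 4, 2012.

[22] L. J. Schulman, "Coding for interactive communication," *IEEE Transactions on Information Theory*, vol. 42, 1996.

[23] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM Journal on Optimization*, vol. 19, 2009.

## Appendix

*Proof of Lemma V.3.* Each term satisfies $\sigma_t(x_t-b_t)\ge-L$, which gives the first claim.

Run both recursions on the same $x$. By induction, $b_t^-\ge b_t^+$ and $\sigma_t^+\ge\sigma_t^-$. If the two signs agree, then $x_t$ is at distance at least $L$ from both $b_t^+$ and $b_t^-$, on the side given by that sign. The two terms $\sigma_t^\pm(x_t-b_t^\pm)$ then sum to at least $2L$. If the signs differ, the terms sum to $b_t^--b_t^+$, and this gap then grows by 2.

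Suppose that the signs differ in $m$ rounds. The two untruncated sums total at least

$$2L(L-m)+m(m-1)+L\ge L^2+(L-m)^2\ge L^2.$$

Truncation preserves this bound, because a truncated term equals $2L^2$ and the other is at least $-L^2$. □

*Proof of Proposition IV.3.* We add diffusion of the counters to (3). Let $h:=\lceil C_1\sqrt N\log N\rceil\ge8\Delta$, and let $[\cdot]$ denote clipping to $[-1,1]$. All counters start at zero. Agent 1 starts as fired if its bit is 1, and any agent fires permanently once $v^i\ge h/2$.

- In odd rounds, fired agents send 1 and the others send 0. Each unfired agent adds $\sum_y\varphi(y)$ to its counter.
- In even rounds, every agent sends 1 with probability $(1+[v^i/h])/2$, sends 0 otherwise, and adds $\sum_y(2\varphi(y)-1-[v^i/h])$.

After $2Nh$ rounds, each agent outputs whether it has fired.

Let $\mathsf L_t$ be the Laplacian of $\mathcal G_t$. Put $M_t=I$ in odd rounds and $M_t=I-\mathsf L_t/h$ in even rounds. These matrices are deterministic, symmetric, stochastic and positive semidefinite. While no clipping occurs,

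$$v_{t+1}=M_tv_t+\iota_t+\zeta_t.$$

Here $\iota_t^i$ counts the fired neighbors of an unfired agent in an odd round, and is zero otherwise. The term $\zeta_t$ is the increment minus its conditional mean. Apply Hoeffding's lemma to the senders' coins and then to the channel outputs. For each fixed vector $\eta$, this shows that $\eta^\top\zeta_t$ is conditionally sub-Gaussian with variance proxy $C\|\eta\|^2$.

We next use a standard Nash-type estimate. Let $\eta$ be a probability vector with $x:=\|\eta\|^2\ge2/N$. Some entry is at least $x$, and some entry is at most $x/2$. A shortest path from the former to the set $\{\eta\le x/2\}$ has at most $2/x$ edges. Hence $\eta^\top\mathsf L_t\eta\ge x^3/8$, and in an even round $\|M_t\eta\|^2\le x-x^3/(8h)$. So $x^{-2}$ grows by at least $1/(4h)$. After $j$ even rounds, the squared norm is at most $\max\{2/N,\,2\sqrt{h/j}\}$.

Define $w_{t+1}=M_tw_t+\zeta_t$ with $w_1=0$. Summing the last bound shows that, for $t\le2Nh+1$, each $w_t^i$ is sub-Gaussian with variance proxy $Ch\sqrt N$. For $C_1$ large, with probability at least $1-N^{-2}$ we have $|w_t^i|\le h/8$ for all $i$ and all these times.

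On this event, $s_t:=v_t-w_t$ satisfies $0\le s_t^i\le3h/4$ by induction. Indeed, even rounds take convex combinations. In odd rounds, only unfired agents gain, each has $s_t^i<5h/8$, and each gains at most $\Delta$. In particular, no clipping occurs.

If the bit is 0, then $s_t=0$ throughout and no agent fires. If the bit is 1, then $\sum_is_t^i$ is conserved in even rounds and grows by at least one in each odd round until all agents have fired. This sum is at most $3Nh/4$, so all agents fire within $2Nh$ rounds. □
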